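# Infinitely many inclusions in optimal planar designs of two well-ordered materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of compliance plus perimeter for mixtures of two linear materials in the plane, governed by an elliptic system. We construct constant tensors $\sigma_1>\sigma_2>0$ and an open set of loads for which every optimal design consists of infinitely many convex inclusions converging to an interior point. Thus the singular set in the partial regularity theory for operators of gradient form can be nonempty in dimension two, for strictly well-ordered materials and smooth loads. It cannot be removed by perturbing the load. In particular, Larsen's question on full planar regularity has a negative answer for systems.

## 1. Introduction

Optimal mixtures of two materials tend to be infinitely fine [13]. Ambrosio and Buttazzo [1] and Lin [17] added the perimeter of the interface to the cost in order to obtain classical designs. Whether this succeeds is a regularity question, because a set of finite perimeter may still have infinitely many components in every neighbourhood of a point.

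The most favourable case is that of two well-ordered materials in the plane. Planar perimeter minimizers have no singularities, and the ordering makes the components of the stiffer phase convex. For scalar conductivity, Larsen [15, 16] studied these components and raised the question of full regularity. Motivated by plates and elasticity, Arroyo-Rabasa [3] extended the partial regularity theory to general elliptic systems. We show that full planar regularity is false in that class.

### 1.1. Statement of the problem

Let $\Omega\subset\mathbb R^2$ be a disc, let $f\in L^\infty(\Omega;\mathbb R^d)$, and let $\sigma_1,\sigma_2$ be symmetric positive definite tensors on $\mathbb R^{d\times2}$. For a Borel set $A\subset\Omega$ put $\sigma_A=\mathbf 1_A\sigma_1+\mathbf 1_{\Omega\setminus A}\sigma_2$, and let $w_A\in H^1_0(\Omega;\mathbb R^d)$ solve $-\operatorname{div}(\sigma_A\nabla w_A)=f$. We minimize

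$$E(A)=\int_\Omega f\cdot w_A\,dx+\operatorname{Per}(A;\overline\Omega).\tag{P}$$

This is the problem of [3] for the vector-valued gradient, with empty exterior datum. Minimizers exist by the direct method [3, Theorem 1.1].

### 1.2. Main results and background of the problem

**Theorem 1.1 (singular optimal designs).** *Let $d=49$. There are a disc $\Omega$, constant symmetric tensors $\sigma_1>\sigma_2>0$ and a load $f_0\in C_c^\infty(\Omega;\mathbb R^d)$ with the following property. For every $f$ in an $L^\infty$-neighbourhood of $f_0$, every minimizer $A$ of* (P) *is, up to a null set, the union of an infinite sequence of open convex sets with disjoint closures. These sets converge to a point $x_*\in\Omega\setminus\operatorname{supp}f_0$.*

*In every neighbourhood of $x_*$, the interface fails to be a curve and $\nabla w_A$ fails to be in $L^4$.*

These materials satisfy all hypotheses of the partial regularity theorem [3, Theorem 1.5], by Remarks 1.3 and 6.1 there. Duality gives the same conclusion for the vectorial version of the functional in [1, 17].

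**Corollary 1.2.** *There are positive definite quadratic forms $F,G$ on $\mathbb R^{49\times2}$ such that*
$$\int \big(F(\nabla v)+\mathbf 1_U\,G(\nabla v)\big)\,dx+\operatorname{Per}(U)$$
*has, in a disc, a minimizer $(v,U)$ with respect to compactly supported perturbations whose interface has an interior singular point.*

The mechanism resembles an electrical network. The unknown consists of 24 planar displacement fields and one scalar. In the soft phase, each field is stiff along its own family of parallel fibres. In the stiff phase, all fields are almost rigid. Rotation angles then act as voltages, fibres as wires, and inclusions as resistors.

A pair of inclusions carrying opposite sources makes it profitable to place two much smaller inclusions where fibres from the pair cross. A further fibre rewards the alignment of the new pair, and the voltage drop along it is the source for the next pair. This drop increases with the ratio of distance to size, which keeps that ratio bounded above and below for ever.

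The *first step* of the proof is a Morrey bound, with a small constant, for the state of finitely many generations. The *second step* uses it to estimate what arbitrary additional inclusions can gain. The *third step* identifies the next generation inside any given minimizer.

Let us recall what was known. For scalar problems, partial regularity is due to Lin [17] and Kohn and Lin [12]. The singular set has dimension strictly smaller than that of the interface, by De Philippis and Figalli [7] and Fusco and Julin [10]. For isotropic conductors in the plane, full regularity was proved for small contrast by Esposito and Fusco [8], and for contrast at most $4$ by Lamberti and Lemenant [14]. For systems, partial regularity is proved in [3, 6]. We know of no earlier interior singularity for well-ordered materials in the plane. The singular planar minimizer of Guerra and Tione [11] concerns a polyconvex functional without interface.

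Two known ideas enter Section 3: Savaré's use of one-sided domain variations [18], and the monotonicity argument based on Wirtinger's inequality, as in Bonnet [4]. Transmitting interactions along stiff fibres is familiar from high-contrast homogenization [5]. Our tensors are extremely anisotropic, and the theorem says nothing about isotropic plates or elastic bodies.

Section 2 defines the materials and the geometry. Sections 3, 4 and 5 carry out the three steps, and Section 6 concludes.

## 2. Notation and preliminaries

We choose constants in the order $\theta,\beta,c_1$ (small), $\Lambda$ (large), $\tau$ (small), $S$ (large). Put

$$\gamma=\tau^{3/2},\quad \delta=\tau^{10},\quad \mu=\gamma\delta^2,\quad b=\tau^{-15/2},\quad M=\tau^{-1000},\quad\varepsilon=M^{-2}.$$

Then $\mu b\tau=\delta^{3/2}$ and $\mu b^2=\tau^{13/2}$.

The constants $c,C$, and those in $\lesssim$ and $\approx$, do not depend on $\Lambda,\tau,S$. The symbols $O$ and $o$ refer to $\tau\to0$ and may depend on $\Lambda$. A constant $C_\tau$ may depend on all the parameters except $S$. We assume $\|f-f_0\|_\infty\le1/S$. Every estimate is uniform in $f$, in the minimizer and in the generation.

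### 2.1. The materials and the load

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{\mathrm i\pi/4}$, $\zeta_1=e^{\mathrm i\pi/3}$, $\zeta_2=\zeta_1+\delta\omega$. For $j\in\mathbb Z/4$ and $i\in\{1,2\}$ we introduce the following 24 *fields* $a$.

| field $a$ | unit vector $e_a$ parallel to | $\varepsilon_a$ |
|---|---|---|
| $V_{ji}$ | $\omega^{j-1}\zeta_i$ | $\varepsilon$ |
| $V'_{ji}$ | $\omega^{j-1}(\zeta_i-1)$ | $\varepsilon$ |
| $X_j$ | $\omega^j$ | $\varepsilon/\delta$ |
| $Y_j$ | $\omega^j$ | $\tau\varepsilon/\delta$ |

Each field has its own coordinates $y=(\varepsilon_a\,x\cdot e_a,\ x\cdot e_a^\perp)$. Distances and balls in these coordinates are called $a$-distances and $a$-balls. An $a$-distance never exceeds the Euclidean one. The $y_1$-direction is *horizontal*, and the *shadow* of a set is its projection on the $y_2$-axis.

The unknown consists of a scalar $z$ and a vector part $u=(u_a)$, with $u_a:\Omega\to\mathbb R^2$. Functions are extended by zero outside $\Omega$. Set

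$$\mathsf e_a(u;U)=\frac1M\int_U|\nabla_yu_a|^2\,dy,\qquad \mathsf e(u)=\sum_a\mathsf e_a(u;\Omega),\qquad R_a(u)=\tfrac12\operatorname{curl}_yu_a .$$

A *rigid motion* with *rotation* $R_a$ is a map $y\mapsto \text{const}+R_ay^\perp$. We denote the entries of $R\in\mathbb R^{24}$ by the names of the fields, and abbreviate

$$P_{ji}=V_{ji}-V'_{ji},\qquad \Delta_j=Y_j-X_j,\qquad T_{ji}=V_{ji}-b\Delta_{j-1}.$$

Define

$$q(R)=\sum_j\Big[P_{j1}^2+P_{j2}^2+\beta(X_j-P_{j1})^2+\Delta_j^2+\mu T_{j1}^2+\mu T_{j2}^2\Big],$$
$$D(u)=S\sum_a|\operatorname{sym}\nabla_yu_a|^2+q(R(u)).$$

Then $c\mu|R|^2\le q(R)\le C|R|^2$. As quadratic forms, the two materials are

$$\sigma_2=|\nabla z|^2+\sum_a\frac{\varepsilon_a}{M}|\nabla_yu_a|^2,\qquad \sigma_1=\sigma_2+\tau|\nabla z|^2+D(u).$$

Thus $\sigma_1>\sigma_2>0$.

Let $\Omega=B_{M^3}(0)$, $x^1=0$ and $x^2=\tau\delta M$. Fix a smooth field $\Upsilon$ with $|\Upsilon|\le1$ which is radial, vanishes near $0$, and equals $x/|x|$ for $|x|\ge1/4$. Fix a radial $z_*\in C_c^\infty(B_1)$ with

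$$|\nabla z_*|^2>\operatorname{div}\Upsilon\ \text{ for }0<|x|<\tfrac12,\qquad |\nabla z_*|^2<\operatorname{div}\Upsilon\ \text{ for }|x|>\tfrac12.$$

Put $z_0=z_*(\cdot-x^1)+z_*(\cdot-x^2)$. The scalar part of $f_0$ is $-\tau^{-1/2}\operatorname{div}\nabla z_0$. Its vector part is the functional

$$v\mapsto\delta^{3/2}\int(\phi^1-\phi^2)\,\big(T_{11}(v)+T_{12}(v)\big)\,dx,$$

where $\phi^i$ is a translate of a fixed mollifier, supported in $B_{1/4}(x^i)$.

### 2.2. Comparison and convexity

The scalar and vector problems decouple. Write $\|v\|_U^2=\mathsf e(v)+\int_UD(v)$, and let $u_U$ be the vector part of $w_U$. Adding a disjoint set $U'$ to $U$ lowers the vector part of the compliance by the *gain*

$$\Gamma(U,U')=\min_{v\in H^1_0}\Big\{\|v-u_U\|_U^2+\int_{U'}D(v)\Big\}.\tag{2.1}$$

This follows by completing the square, and the minimum is attained at $u_{U\cup U'}$.

The analogous scalar gain lies between $0$ and $C|U'|^{3/4}$. Indeed, the scalar state satisfies $\|\sqrt\tau\,\nabla z\|_{L^8}\le C$ for every design. To see this, use a Neumann series and the scale-invariant $W^{1,8}$ estimate for the Laplacian on a disc.

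From now on $A$ is a minimizer. A planar set of finite perimeter splits into countably many indecomposable components whose perimeters add up [2]. Passing to the convex hull strictly lowers the perimeter of a bounded indecomposable set, unless the set is convex up to a null set [9]. Enlarging $A$ does not increase the compliance. Hence $A$ is a disjoint union of open convex sets, its *islands*, whose perimeters add up to $\operatorname{Per}(A)$.

Let $U$ be a finite union of islands and $W=\operatorname{Per}(A\setminus U)$. For every $U'\subset\Omega\setminus U$, minimality gives

$$W-CW^{3/2}-\Gamma(U,A\setminus U)\le\operatorname{Per}(U')-\Gamma(U,U').\tag{2.2}$$

A convex set $K$ is *round of size $s_K$*, with centre $x_K$, if $B_r(x_K)\subset K\subset B_{(1+\theta)r}(x_K)$ for some $r\in[s_K/3,2s_K/3]$. The next lemma fixes $\theta$.

**Lemma 2.1.** *Let $K$ be a round island with $B_{2s_K}(x_K)\subset\Omega$, and let $\nu$ be the perimeter measure of the other islands. If $r\le\theta s_K$ and $\nu(\overline B_r(x))\ge r/8$, then $B_{4r}(x)\cap K=\emptyset$.*

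*Proof.* Otherwise let $H$ be the convex hull of $K\cup B_{2r}(x)$. The support functions of $H$ and $K$ differ by at most $6r$, and only on a set of directions of measure at most $C\sqrt\theta$. By Cauchy's formula,
$$\operatorname{Per}(H)-\operatorname{Per}(K)\le C\sqrt\theta\,r<r/8.$$
So $A\cup H$ has smaller perimeter than $A$, a contradiction. ∎

### 2.3. Chains and links

Consider round sets $K_k^1,K_k^2$ of size $s_k$, for $0\le k\le n$, with $s_0=1$. Let $L_k$ be the distance between the two centres of generation $k$. Put $t_0=\tau$ and $t_k=L_{k-1}/(Ms_k)$. The union of these *members* is a *chain* if (C1)–(C3) hold.

**(C1)** The centre of $K_0^i$ is within $1/20$ of $x^i$. For $k\ge1$, both $s_k/(\delta s_{k-1})$ and $t_k/\tau$ lie in $[1/\Lambda,\Lambda]$.

**(C2)** For $k\ge1$, the centres of generation $k-1$ can be labelled $p,p'$ so that the centre of $K_k^i$ is within $10s_{k-1}$ of $p+\zeta_i(p'-p)$, for $i=1,2$.

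We say that $K_k^i$ is *linked* in the field $V_{ki}$ to the member centred at $p$, and in $V'_{ki}$ to the member centred at $p'$. For $k\ge0$, the sets $K_k^1$ and $K_k^2$ are linked in $X_k$ and in $Y_k$. These are the links of generation $k$.

**(C3)** For each link of generation $k$, the two shadows overlap in a length of at least $c_1s_k$.

A *pre-chain* is defined in the same way, with two relaxations in the last generation: (C3) is dropped, and the labelling in (C2) may depend on $i$. The last two members are then linked only if the labellings agree.

**Lemma 2.2 (separation).** *In a pre-chain, two members not linked in a field $a$ have shadows at distance at least $\delta^{-3}$ times the larger size. Each member has at most one link in $a$.*

*For a link of generation $k$, the horizontal distance $h$ between the two members satisfies $Mh\approx t_ks_k$, or $Mh\approx\tau t_ks_k$ in the field $Y_k$. Their horizontal widths are $o(h)$.*

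*Proof.* By (C1) and (C2), $s_k/L_k=O(M^{-1/2})$ and $L_{k+1}=(1+o(1))\delta L_k$. This gives the last two assertions.

Up to $O(\delta)$, the directions of $X_j$, $V_{ji}$ and $V'_{ji}$ are $45j$, $45(j-1)+60$ and $45(j-1)+120$ degrees. These twelve directions are distinct modulo $180^\circ$. This settles linked members of the same generation, and shows that only the fields $V_{k+1,i},V'_{k+1,i}$ matter between generation $k$ and later ones.

Normalize the centres of generation $k$ to $p=0$, $p'=1$. Up to $O(\delta^2)$, all later members lie at
$$\zeta_1,\qquad\zeta_2,\qquad\zeta_1+\delta\omega\zeta_1,\qquad\zeta_1+\delta\omega(1-\zeta_1).$$
The relevant fibres pass through $\zeta_i$, with directions close to $60^\circ$ or $120^\circ$. The other listed points are at distance $\delta$ from $\zeta_i$, in directions $45^\circ$, $105^\circ$ or $165^\circ$. They therefore miss these fibres by at least $c\delta$.

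Finally, if the last labellings disagree, the last two centres differ by $\pm(\mathrm i\sqrt3+\delta\omega)+O(\delta^2)$. This vector makes an angle of at least $c\delta$ with every fibre. Since $\delta L_k\gg\delta^{-3}s_k$, the lemma follows. ∎

Let $R(v;K)$ be the mean of $R(v)$ over $K$. For a fixed field, let $\ell_K$ be the rigid motion with the same mean and mean rotation as $v_a$ on $K$. Korn's inequality on round sets gives

$$\|\nabla(v_a-\ell_K)\|^2_{L^2(K)}\le \frac{C_\tau}{S}\int_KD(v).\tag{2.3}$$

Consider a link $K,K'$ with $s=s_{K'}\le s_K$. Its *mismatch* and *drop* are

$$\mathfrak m(v)=\frac{\sup_{K'}|\ell_K-\ell_{K'}|^2}{Mh},\qquad \lambda(v)=R_a(v;K')-R_a(v;K).$$

Note that $\sqrt{\mathfrak m}$ is a seminorm and $\lambda^2s^2\lesssim Mh\,\mathfrak m$.

**Lemma 2.3.** *Let $l\ge0$ be the length of the overlap of the two shadows, and let $N$ be the $a$-neighbourhood of radius $s$ of $K'$.*

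(i) *There is a map $Z$, supported in $N$, which vanishes on $K$, is rigid with rotation $1$ on $K'$, and satisfies*
$$|Z|\lesssim s,\qquad \mathsf e_a(Z;N)\lesssim\frac{s^2}M+\frac{l^3}{Mh},\qquad \mathsf e_a(Z;B_r)\lesssim\frac{rs^2}{Mh}\quad\text{for all $a$-balls }B_r.$$

(ii) *If $l\ge cs$, then*
$$\mathfrak m(v)s\lesssim\mathsf e_a(v;N)+\big(|R(v;K)|^2+|R(v;K')|^2\big)\frac{hs}M+\frac{C_\tau}S\int_{K\cup K'}D(v).$$

*Proof.* (i) Put the origin at the centre of $K'$. Let $\chi$ be a cutoff of $K'$ at scale $s$. Let $\vartheta(y_1)$ be a cutoff at scale $h$ which equals $1$ on $K'$ and $0$ on $K$. If $l\ge s/10$, take $Z=\chi\vartheta y^\perp$.

Otherwise neither shadow contains the other. After shifting $y_2$ by at most $Cs$, and possibly replacing $y$ by $-y$, we have $K\subset\{y_2\le0\}$ and $K'\subset\{y_2\ge-l\}$. Take
$$Z=\chi\,\big(-(y_2)_+-\vartheta g(y_2),\ \vartheta y_1\big),$$
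where $g$ is 1-Lipschitz, equals $y_2$ on $[-l,0]$ and vanishes outside $[-2l,0]$. The bounds follow by differentiation.

(ii) Apply Cauchy–Schwarz on the horizontal segments joining $K$ to $K'$, and integrate over the overlap. The trace inequality and (2.3) allow us to replace the values at the endpoints by $\ell_K$ and $\ell_{K'}$. A rigid motion varies by at most $C|R|h$ horizontally. Finally, an affine function of $y_2$ is controlled on the shadow of $K'$ by its quadratic mean on the overlap. ∎

## 3. The energy bound

For a fixed field, a *group* $\mathfrak g$ of a chain is a linked pair or an unlinked member. Let $s_{\mathfrak g}$ be its largest size, and let $B_{\mathfrak g}$ be the $a$-ball of radius $10s_{\mathfrak g}$ centred at a largest member. By Lemma 2.2 these balls are disjoint. Moreover, $\delta^{-2}B_{\mathfrak g}$ lies in $\Omega$ and meets no other group.

A map $v\in H_0^1$ is *$\kappa$-tame* on a pre-chain if:

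- it is rigid on each member $K$, with $|R(v;K)|^2\le\tau^{-20}/s_K$;
- $\mathsf e_a(v;B_r)\le\kappa r$ for every field and every $a$-ball;
- $\mathfrak m(v)\le\kappa$ for each link whose shadows are at distance at most the smaller size.

**Proposition 3.1 (energy bound).** *Let $U$ be a chain and $u=u_U$. Suppose that $\|u\|_U^2\le\tau$, that $|R(u;K)|^2\le\tau^{-20}/s_K$ on every member, and that all mismatches of $u$ are at most $\tau^{5/6}$.*

*Then $\int_KD(u)\le C_\tau s_K$ on every member, and $u=\bar u+\Phi$, where:*

(i) *$\bar u=\ell_K$ on each member, and $\bar u$ is $\tau^{3/4}$-tame.*

(ii) *$\Phi$ is supported in $\bigcup B_{s_K}(x_K)$, and $\int_{B_r}|\nabla\Phi|^2\le C_\tau r/S$ on all discs.*

(iii) *For each group,*
$$\mathsf e_a(\bar u;B_{\mathfrak g})\lesssim\delta^2s_{\mathfrak g}+\frac{\lambda^2s^3}{Mh}.$$
*Here $\lambda,s,h$ refer to the link, and the last term is absent if there is no link.*

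(iv) *If an $a$-ball $B_{r'}\subset\Omega$ meets no member, then $\mathsf e_a(\bar u;B_r)\lesssim r^2/r'+C_\tau r'/S$ on concentric balls with $r\le r'$.*

*Proof.* Fix $r_0>0$ smaller than all sizes. Let $\kappa_*<\infty$ be the supremum of $\mathsf e_a(u;B_r)/r$ over all fields and all $a$-balls with $r\ge r_0$. Write $\eta^2$ for any quantity of the form $C_\tau(1+\kappa_*)/S$.

**Step 1: the members are almost rigid.** The map $u$ minimizes $\mathcal F(v)=\|v\|_U^2-2\int f\cdot v$, and $\mathcal F(v)-\mathcal F(u)=\|v-u\|_U^2$. Let $K$ be a member of size $s$, and let $\chi$ be a cutoff between the discs $B_s(x_K)$ and $B_{2s}(x_K)$. Comparison with $u-\chi(u-\text{mean})$ gives $\int_KD(u)\le C_\tau(1+\kappa_*)s$. By (2.3), $\rho=u_a-\ell_K$ satisfies $\|\nabla\rho\|^2_{L^2(K)}\le\eta^2s$.

For $x'\in B_{s/3}(x_K)$ and small $\xi>0$, let $H(x)=x-\xi\chi(x)(x-x')$. On $K$ this is a homothety with $H(K)\subset K$. Since the dimension is two,
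$$\int_KD(u\circ H)=\int_{H(K)}D(u)\le\int_KD(u).$$
The other terms of $\mathcal F$ change by at most $C_\tau\xi(1+\kappa_*)s$. So $\|u\circ H-u\|_U^2$ obeys the same bound.

Rescale to $s=1$. Korn's inequality now shows that on $K$
$$\nabla\rho=(1-\xi)\nabla\rho\circ H+(\text{a constant of size}\le\eta)+(\text{a term of $L^2$ norm}\le\eta\sqrt\xi).$$
Averaging in $x'$ turns the first term into a mean of $\nabla\rho$ over a disc of radius $\xi/3$. Let $m(r)=\sup_xr^{-1/2}\|\nabla\rho\|_{L^2(K\cap B_r(x))}$. Taking $\xi=Nr$ gives
$$m(r)\le C\sqrt N\eta+CN^{-1/2}m(Nr).$$
For a large absolute $N$, iteration yields $m(r)\le\eta$ for all $r$.

Extend each $\rho$ by radial reflection and a cutoff, and let $\Phi$ be the sum of the extensions. The members are separated and their sizes decay geometrically. Hence $\int_{B_r}|\nabla\Phi|^2\le\eta^2r$ on every disc.

Put $\bar u=u-\Phi$, fix a field, and work in its coordinates. Write $f-f_0$ as the divergence of a field of size $C_\tau/S$. For every $\varphi\in H^1_0$ that is constant on each member,

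$$\frac1M\int\nabla\bar u_a:\nabla\varphi=\int F_a:\nabla\varphi,\qquad\text{where } M\int_{B_r}|F_a|^2\le\eta^2r.\tag{3.1}$$

**Step 2: groups.** Let $v$ be the harmonic replacement of $\bar u_a$ in $\delta^{-2}B_{\mathfrak g}$. Its energy in $B_{\mathfrak g}$ is at most $C\delta^2(1+\kappa_*)s_{\mathfrak g}$. Use a cutoff in $B_{\mathfrak g}$ to make $v$ constant on $\mathfrak g$. Then add a cut-off rigid motion and, for a pair, $\lambda Z$, so that the result $v'$ has the same rotations as $\bar u_a$ on $\mathfrak g$.

Test (3.1) with $\bar u_a-v'$ and use that $v$ is harmonic. The energy of $\bar u_a-v'$ is then at most a constant times that of $v'-v$, plus $\eta^2s_{\mathfrak g}$. Therefore

$$\mathsf e_a(\bar u;B_{\mathfrak g})\lesssim\delta^2(1+\kappa_*)s_{\mathfrak g}+\frac{\lambda^2s^3}{Mh}.\tag{3.2}$$

The last term is at most $C\tau^{5/6}s$.

**Step 3: balls centred on a member.** For a pair $K,K'$ put
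$$\Xi=(\ell_{K'}-\ell_K)\,\big(1-2\operatorname{dist}(\cdot,K')/h\big)_+,$$
and put $\Xi=0$ for a single member. Then $\mathsf e_a(\Xi;B_r)\lesssim\tau^{5/6}r\min\{1,r/h\}$. The function $\psi=\bar u_a-\ell_K-\Xi$ vanishes on $\mathfrak g$.

Let $x$ lie in the closure of a member of $\mathfrak g$, and let $r$ be at most a fifth of the size of that member. By convexity, each circle about $x$ of radius at most $r$ meets the member in an arc of angle at least $c\varepsilon$.

Let $\psi_0$ be the harmonic replacement of $\psi$ in $B_r(x)\setminus\mathfrak g$, and let $J(\varrho)$ be its energy in $B_\varrho(x)$. Integration by parts and Wirtinger's inequality give $(1+c\varepsilon)J\le\varrho J'$. By (3.1), the quantity $m(r)=(\mathsf e_a(\psi;B_r(x))/r)^{1/2}$ therefore satisfies

$$m(r/2)\le2^{-c\varepsilon}m(r)+\eta+C\tau^{5/12}\min\{1,r/h\}^{1/2}.$$

There are $O(|\log\tau|)$ dyadic scales between $h$ and $s_{\mathfrak g}$. Starting from (3.2), we obtain for all $r\le2s_{\mathfrak g}$

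$$\mathsf e_a(\bar u;B_r(x))\le\kappa'r,\qquad \kappa'=O\big(\delta\kappa_*+\tau^{5/6}\log^2\tau\big)+\eta^2.\tag{3.3}$$

The same argument gives (3.3) for $x\in\partial\Omega$ and $r\le1$. In that case take $\psi=\bar u_a$ and start from $\mathsf e(u)\le\tau$.

**Step 4: arbitrary balls.** Let $r\ge r_0$, and let $N$ be a large absolute constant. Suppose that $2Nr\ge1$, or that $B_{Nr}(x)$ meets $\partial\Omega$ or a group with $s_{\mathfrak g}\ge Nr$. Then $\mathsf e_a(\bar u;B_r(x))\lesssim N\kappa'r$.

Otherwise the groups meeting $B_{Nr}(x)$ have $\sum s_{\mathfrak g}\lesssim Nr$. Let $\varphi$ be $\bar u_a$ minus its harmonic replacement in $B_{Nr}(x)$. By Poincaré's inequality, cutoffs in the balls $B_{\mathfrak g}$ make $\varphi$ constant on these groups, and multiply its energy by at most $C$. Testing (3.1) with the modified function gives
$$\mathsf e_a(\varphi;\Omega)\lesssim\sum_{\mathfrak g}\mathsf e_a(\bar u;B_{\mathfrak g})+\eta^2Nr\lesssim N\kappa'r.$$

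Together with the decay of harmonic functions, this shows $\kappa_*\le C\kappa_*/N+CN\kappa'$. Absorbing $\kappa_*$ gives $\kappa_*=O(\tau^{5/6}\log^2\tau)$, uniformly in $r_0$. This proves (i)–(iii). Assertion (iv) follows from (3.1) by harmonic replacement. ∎

## 4. The gain from arbitrary islands

Nothing is known yet about the number, shape or position of the islands outside a chain. We construct test maps that are rigid on all of them.

**Proposition 4.1.** *Let $A_n$ be a chain of islands satisfying the hypotheses of Proposition 3.1. Let $U$ be either $A_n$ or a pre-chain obtained by adding two islands. Assume that $W=\operatorname{Per}(A\setminus U)$ is at most $\theta/8$ times the smallest size in $U$. If $v$ is $\kappa$-tame on $U$, with $\kappa\ge\tau$, then*

$$\begin{aligned}\Gamma(A_n,A\setminus A_n)\le{}&\sum_{K\subset A_n}|K|\,q(R(v-\bar u;K))+\sum_{K\subset U\setminus A_n}|K|\,q(R(v;K))\\&+2\mathsf e(v-\bar u)+C\kappa W+\sup\sum_{K\subset A\setminus U}|K|\,q(R_K).\end{aligned}\tag{4.1}$$

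*The supremum is over the vectors $R_K$ whose $a$-entry is a convex combination of $0$ and the numbers $R_a(v;K')$, where $K'\subset U$ lies within $a$-distance $64W$ of $K$.*

*Proof.* The compliance is continuous under convergence of designs in measure. It therefore suffices to treat a finite family $\mathcal K$ of islands of $A\setminus U$. Let $\nu$ be its Euclidean perimeter measure, and fix a field.

**A partition of unity constant on islands.** For $K\in\mathcal K$ choose a point of $K$. Let $r_K$ be the largest radius for which the closed $a$-ball about this point has $\nu$-measure at least $r_K/8$. This ball contains $K$. Vitali's lemma selects disjoint balls $B^1,B^2,\dots$ among these, with nonincreasing radii $r_k$, such that each island of $\mathcal K$ lies in some $3B^k$. We have $\sum r_k\le8W$.

By maximality, $\nu(4B^k)<r_k/2$. So at least half of the circles in $4B^k\setminus3B^k$ miss all islands of $\mathcal K$. Hence there is a radial cutoff $\chi_k$ between $3B^k$ and $4B^k$ which is constant on each island of $\mathcal K$ and has $|\nabla\chi_k|\le2/r_k$.

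Put $\chi'_k=\chi_k\prod_{m<k}(1-\chi_m)$. These functions are constant on each island of $\mathcal K$ and sum to $1$ there. Balls $4B^k$ of comparable radii have bounded overlap. Thus

$$|\nabla\chi'_k|\lesssim r_k^{-1},\qquad\Big(\sum_kr_k^{-1/2}\mathbf 1_{4B^k}\Big)^2\lesssim\sum_kr_k^{-1}\mathbf 1_{4B^k}.\tag{4.2}$$

**Making $v$ rigid.** By Lemma 2.2, the following cases define a map $\Theta_k$ for every $k$.

- If $4B^k$ meets $\partial\Omega$, let $\Theta_k=0$.
- If it meets neither $\partial\Omega$ nor $U$, let $\Theta_k$ be the mean of $v_a$ on it.
- If it meets exactly one member $K$, let $\Theta_k=\ell_K$.
- If it meets a linked pair $K,K'$, so that $r_k\gtrsim h$, let $\Theta_k=\ell_K+\vartheta(y_1)(\ell_{K'}-\ell_K)$.

In the last case $\vartheta$ passes monotonically from $0$ on $K$ to $1$ on $K'$, is constant on each island of $\mathcal K$, and has $|\vartheta'|\le2/h$. It exists because these islands have total horizontal width at most $\varepsilon_aW=o(h)$.

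In all cases, tameness and Morrey's lemma give
$$\mathsf e_a(\Theta_k-v_a;4B^k)\lesssim\kappa r_k,\qquad \sup_{4B^k}|\Theta_k-v_a|^2\lesssim M\kappa r_k.$$
Set $\tilde v_a=v_a+\sum\chi'_k(\Theta_k-v_a)$. Then $\tilde v=v$ on $U$, and $\tilde v$ is rigid on each island of $\mathcal K$, with rotations as in the statement. By (4.2), $\mathsf e(\tilde v-v)\lesssim\kappa W$.

**The remainder.** Repeat the construction for $\Phi$, with Euclidean discs and with means for $\Theta_k$. By Lemma 2.1, the discs $4B^k$ miss $U$. We obtain $\tilde\Phi\in H^1_0$, equal to $\Phi$ on $U$ and constant on each island of $\mathcal K$, with $\mathsf e(\tilde\Phi-\Phi)\le C_\tau W/S$. Since $\Phi=0$ on $U\setminus A_n$, testing (2.1) with $\tilde v+\tilde\Phi$ proves (4.1). ∎

## 5. The next generation

We say that **(H$_n$)** holds if the following is true. The minimizer $A$ contains a chain $A_n$ of islands with generations $0,\dots,n$. There is $Q>0$ such that $s_{n+1}:=Q^{2/3}$ and $t_{n+1}:=L_n/(Ms_{n+1})$ obey the bounds in (C1). Finally, $u_n=u_{A_n}$ has these three properties.

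**(H1)** The islands of generation $n$ can be labelled $K^\pm$ so that, for $i=1,2$, the entries $V_{n+1,i}$ and $V'_{n+1,i}$ of $R(u_n;K^\pm)$ are within $\delta s_n^{-1/2}$ of $\pm Q/(\mu|K^\pm|)$.

**(H2)** Let $\varrho_n$ be the largest square of any remaining entry of $R(u_n;K)$, over all $K\subset A_n$. Then
$$\varrho_n\le\tau^{-2/3}/s_n,\qquad(\varrho_n+1/s_n)\operatorname{Per}(A\setminus A_n)=o(1).$$

**(H3)** The mismatches of $u_n$ in generation $n$ are at most $\tau^{9/10}$. Moreover, $\|u_0\|_{A_0}^2\le\tau$, and for $n\ge1$ we have $\|u_n-u_{n-1}\|^2_{A_{n-1}}\le\tau^{-2}s_n$.

**Proposition 5.1.** *If* (H$_0$), …, (H$_n$) *hold for nested chains, then $A_n$ extends to a chain satisfying* (H$_{n+1}$). *The quantity denoted $o(1)$ in* (H2) *is then at most $\tau^{1/4}$.*

The proof occupies this section.

First, Proposition 3.1 applies to $A_n$. Indeed, $\|u_n\|_{A_n}^2$ is the vector compliance, which decreases with $n$. In generation $k$, the squared rotations of $u_k$ are $O(\tau^{-13}/s_k)$. For $m>k$, the increment $u_m-u_{m-1}$ has squared rotations $O(\tau^{-2}s_m/(\mu s_k^2))$ there. By Lemma 2.3(ii), its mismatches there are $O(\tau^{-2}s_m/s_k)$. Summing square roots gives the required bounds.

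We now divide lengths and energies by $s_{n+1}$, and displacements by $s_{n+1}^{1/2}$, so that $s_{n+1}=Q=1$. Write

$$j=n+1,\qquad t=t_{n+1},\qquad g_\pm=\mu|K^\pm|,\qquad G=\frac2{g_+}+\frac2{g_-}.$$

Then $g_\pm=O(\gamma)$ and $G=O(1/\gamma)$. Consider an $a$-ball of bounded radius centred at a position allowed by (C2) for generation $n+1$. By Lemma 2.2 and Proposition 3.1(ii)–(iv),

$$\text{the energies of $u_n$ and $\bar u$ in this ball are }O(\delta).\tag{5.1}$$

Here we use that $K^\pm$ are unlinked in the fields $V_{ji},V'_{ji}$ within $A_n$.

### 5.1. The gain from a linked pair

For areas $\alpha_1,\alpha_2\approx1$ and $p\in\mathbb R^4$, define

$$I(p)=\alpha_1\big[p_1^2+\beta(p_4-p_1)^2\big]+\alpha_2\big[p_2^2+p_3^2+\beta(p_4-p_3)^2\big]-2(p_1+p_2).$$

This function is uniformly convex. Put $k_\beta=\big(\frac1{\beta\alpha_1}+\frac1{\beta\alpha_2}+\frac1{\alpha_2}\big)^{-1}$. The minimizer $p^*$ is bounded uniformly in $\beta$, and

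$$I_*:=\min I=-\frac1{\alpha_1+k_\beta}-\frac1{\alpha_2},\qquad\beta\alpha_1(p_1^*-p_4^*)=\frac{k_\beta}{\alpha_1+k_\beta}\ge c.\tag{5.2}$$

Let $K^1,K^2$ be new members with areas $\alpha_1,\alpha_2$. Let $\epsilon_i=\pm1$ according as $K^i$ is linked to $K^\pm$ in $V_{ji}$.

**Lemma 5.2.** *Suppose that $A_n\cup K^1\cup K^2$ is a chain, with state $u^+$, and that $\Gamma:=\Gamma(A_n,K^1\cup K^2)\le G$. Evaluate mean rotations and mismatches on $u^+$, and put*
$$x_i^\pm=V_{ji}(K^\pm),\qquad p=\big(\epsilon_1P_{j1}(K^1),\ \epsilon_2P_{j2}(K^2),\ \epsilon_1P_{j1}(K^2),\ \epsilon_1X_j(K^1)\big).$$
*Let $\psi=u^+-u_n$, and let $q'$ be $q$ without the terms $\mu T_{j1}^2,\mu T_{j2}^2$. Set*
$$\begin{aligned}\mathcal T={}&\sum_{\rm new\ links}\mathfrak m+\sum_{i,\pm}g_\pm(x_i^\pm)^2+\sum_\pm|K^\pm|\,q'(R(\psi;K^\pm))+\sum_{K\subset A_{n-1}}|K|\,q(R(\psi;K))\\&+\Delta_j(K^1)^2+\Delta_j(K^2)^2+P_{j2}(K^1)^2,\end{aligned}$$
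*with $A_{-1}=\emptyset$. Then*

$$\Gamma\ge G+I_*-Ct+c\big(|p-p^*|^2+\mathcal T\big).\tag{5.3}$$

*The constants depend only on $\beta$ and on a lower bound for the overlaps of the six new links.*

*Proof.* We have $\Gamma=\|\psi\|^2_{A_n}+\int_{K^1\cup K^2}D(u^+)$, and $\int_KD\ge|K|q(R(\cdot\,;K))$ by Jensen's inequality.

The six links belong to different fields. Lemma 2.3(ii) and (5.1) therefore give $\mathsf e(\psi)\ge c\sum\mathfrak m-O(\delta)$.

By Young's inequality, $q\ge(1-4\mu b^2)\mu\sum_iV_{ji}^2+\frac12q'$. Since $\mu b^2G=o(\tau)$, (H1) shows that the contribution of $K^\pm$ to $\Gamma$ is at least

$$G-2\sum_i(x_i^+-x_i^-)+\sum_{i,\pm}g_\pm(x_i^\pm)^2+\tfrac12\sum_\pm|K^\pm|\,q'(R(\psi;K^\pm))-o(\tau).$$

Each new drop is at most $C\sqrt{t\mathcal T}$, and $P_{ji}(K^\pm)=O(\delta)(1+\sqrt{\mathcal T})$. Up to these errors, $x_i^+-x_i^-=p_i$ and $X_j(K^2)=X_j(K^1)$. Adding the contribution of $K^1$ and $K^2$, we find

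$$\Gamma\ge G+I(p)+c\mathcal T-C(1+|p|)\sqrt{t\mathcal T}-o(\tau).$$

Uniform convexity of $I$ and Young's inequality give (5.3). ∎

**A competitor.** By (C3), there are points $p^\pm\in K^\pm$, at depth at least $cs_n$, with $p^--p^+$ parallel to $\omega^n$. Place discs with radii in $[1/3,2/3]$ at the points $p^++\zeta_i(p^--p^+)$. They extend $A_n$ to a chain, and all new overlaps are at least $1/2$. Their gain satisfies

$$\Gamma\ge G+I_*(\alpha_1,\alpha_2)-C_1t,\tag{5.4}$$

where $C_1$ depends only on $\beta$. This follows from Lemma 5.2 if $\Gamma\le G$, and is trivial otherwise.

Let $\phi(r)=2\pi r+1/(\pi r^2)$. It has the unique, nondegenerate minimum $\phi_*=3\pi^{1/3}$, attained at $r_*=\pi^{-2/3}\in(1/3,2/3)$.

### 5.2. Two new islands exist

Let $W=\operatorname{Per}(A\setminus A_n)$. Given bounded numbers $x_i^+\ge0\ge x_i^-$, add to $\bar u$ rigid motions cut off at scale $s_n$, so that $V_{ji}=V'_{ji}=x_i^\pm$ on $K^\pm$. Call the result $v^0$. It is $C\tau^{3/4}$-tame, with $\mathsf e(v^0-\bar u)=O(\delta)$, and

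$$\sum_{K\subset A_n}|K|\,q(R(v^0-\bar u;K))=G-2\sum_i(x_i^+-x_i^-)+O(\gamma).\tag{5.5}$$

Take first $x_i^\pm=0$. By (4.1) and (H2), $\Gamma(A_n,A\setminus A_n)\le G+o(1)(1+W)$. Compare with two discs of radius $r_*$, using (2.2) and (5.4). This gives $W\le2\phi_*+o(1)$. From now on, the rescaled scalar error in (2.2) is therefore $O(\delta^{1/2})=o(\tau)$.

An island of $A\setminus A_n$ *sees $K^\pm$ in type $i$* if it lies within $a$-distance $64W$ of $K^\pm$ for $a=V_{ji}$ or $a=V'_{ji}$. It is a *corner of type $i$* if it sees both $K^+$ and $K^-$ in that type. A corner sees them in different fields. Hence it lies at one of the two positions allowed by (C2), and it sees neither of them in the other type.

Let $2\pi r_i$ and $m_i$ be the total perimeter and area of the corners of type $i$. Let $2\pi r_0$ be the total perimeter of the other islands of $A\setminus A_n$. Among these, let $2\pi r_{i\pm}$ be the total perimeter of those seeing $K^\pm$ in type $i$. Then $r_{i+}+r_{i-}\le r_0$.

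By (H2) and the isoperimetric inequality, the last term of (4.1) is at most

$$(1+\beta)\sum_i\Big[m_i(x_i^+-x_i^-)^2+\pi r_{i+}^2(x_i^+)^2+\pi r_{i-}^2(x_i^-)^2\Big]+o(1).$$

For a given difference $p_i=x_i^+-x_i^-$, the best choice of $x_i^\pm$ makes the bracket at most $\pi\hat r_i^2p_i^2$, where
$$\hat r_i^2=m_i/\pi+r_0^2/8.$$
The same comparison as before now gives

$$2\pi(r_0+r_1+r_2)+\sum_i\big[2p_i-(1+\beta)\pi\hat r_i^2p_i^2\big]\le2\phi_*+o(1).$$

Maximize over $p_i\in[0,100]$. The maximum cannot be at $100$, since the bracket would then be at least $100$. Using $\hat r_i\le\sqrt{m_i/\pi}+r_0/\sqrt8$, we obtain

$$\frac{\phi(\hat r_1)+\phi(\hat r_2)}{1+\beta}+2\pi\Big[\big(1-2^{-1/2}\big)r_0+\sum_i\big(r_i-\sqrt{m_i/\pi}\big)\Big]\le2\phi_*+o(1).$$

Thus $r_0$ and $r_i-\sqrt{m_i/\pi}$ are at most $C\beta$, and $|r_i-r_*|\le C\sqrt\beta$, with absolute constants.

Let $K^i$ be a corner of type $i$ with the largest perimeter. Since $m_i\le\frac12r_i\operatorname{Per}(K^i)$, it carries all but $C\beta$ of the perimeter of these corners. Hence its isoperimetric deficit is at most $C\beta$. For small $\beta$, Bonnesen's inequality shows that $K^i$ is round of size $1$. So

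$$U=A_n\cup K^1\cup K^2\ \text{ is a pre-chain, and }\ W':=\operatorname{Per}(A\setminus U)\le C\beta.$$

### 5.3. The new islands are linked

Let $\alpha_i=|K^i|$ and $x_i^\pm=\pm p_i^*/2$. We modify $v^0$ near $K^1$ and $K^2$, field by field, by cutoffs at unit scale.

- If $K^i$ is linked in the field to $K^+$ or $K^-$, replace $v^0$ near $K^i$ by the rigid motion of that member. That member is at bounded $a$-distance from $K^i$.
- Otherwise replace $v^0$ near $K^i$ by its local mean. If $K^1$ and $K^2$ are linked and their shadows are within distance $10$, treat them together, both here and in the next item.
- Add cut-off rigid motions so that $V_{j1}=\epsilon_1p_3^*$ on $K^2$, and $X_j=Y_j=\epsilon_1p_4^*$ on both islands.

Call the result $v$. Poincaré's inequality and (5.1) give $\mathsf e(v-\bar u)=O(\delta)$. By Morrey's lemma, $v$ is $C\tau^{3/4}$-tame on $U$. By (5.5), the first two sums in (4.1) add up to $G+I_*+o(\tau)$. In particular, testing (2.1) with $v+\Phi$ gives

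$$\Gamma(A_n,K^1\cup K^2)\le G+I_*+o(\tau).\tag{5.6}$$

Choose one of the four new links in the fields $V_{ji},V'_{ji}$, or the pair $K^1,K^2$ in the field $X_j$. Let $l$ be its overlap. Add $\lambda Z$ to $v$, with $Z$ from Lemma 2.3 and $|\lambda|\lesssim t$. In the field $X_j$, let $Z$ rotate $K^1$. If $K^1$ and $K^2$ are unlinked, then $l=0$, and we let $Z$ be a cut-off rotation of $K^1$.

The new map is still $C\tau^{3/4}$-tame. At $\lambda=0$, the derivative in $\lambda$ of the second sum in (4.1) has modulus $2+o(1)$ for the first four links, because $\nabla I(p^*)=0$. For $X_j$ it has modulus $2\beta\alpha_1(p_1^*-p_4^*)\ge c$. Choose the sign of $\lambda$ so that this sum decreases.

All rotations on $U$ are bounded by an absolute constant. So the last two terms of (4.1) are at most $o(1)W'+C(W')^2\le W'/2$. This fixes $\beta$. We get

$$\Gamma(A_n,A\setminus A_n)\le G+I_*-c|\lambda|+C\lambda^2(1+l^3/t)+W'/2+o(\tau).$$

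Compare with discs of the same areas $\alpha_1,\alpha_2$. By (2.2), (5.4) and the isoperimetric inequality,

$$W'/2+c|\lambda|\le C_1t+C\lambda^2(1+l^3/t)+o(\tau).\tag{5.7}$$

The constants $c,C,C_1$ here do not depend on $c_1$.

Taking $\lambda=0$ gives $W'\lesssim t$. Taking $c|\lambda|=(C_1+2)t$ gives a positive lower bound for $l$ that depends only on $\beta$. We fix $c_1\le1/10$ below this bound.

In particular, the $X_j$-shadows of $K^1$ and $K^2$ overlap. By Lemma 2.2 their labellings agree, and $Y_j$ has the same shadows. Hence $A_{n+1}:=U$ is a chain. By (5.3) and (5.6),

$$|p-p^*|^2+\mathcal T\lesssim t.\tag{5.8}$$

This proves (H3), since also $\|u_{n+1}-u_n\|_{A_n}^2\le G=O(1/\gamma)$.

### 5.4. The new source

Write $\doteq$ for equality up to $O(\tau^{100})$. The energy of $u^+=u_{n+1}$ near the new islands is $O(1/\gamma)$. Test its equation with a cut-off unit rotation of $K^i$, in a field $a$ in which $K^i$ is unlinked. This test map has energy at most $C/M$. Hence

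$$\partial_aq(R(u^+;K^i))=O\big((\gamma M)^{-1/2}\big).$$

On $K^i$, for $k\not\equiv j$ and $i'=1,2$, these equations give

$$T_{ki'}\doteq P_{ki'}\doteq X_k\doteq0,\qquad\Delta_k\doteq\mu b\,(T_{k+1,1}+T_{k+1,2}).$$

They also give $T_{ji'}\doteq0$ for $i'\ne i$. It follows that $\Delta_{j+1}\doteq\Delta_{j+2}\doteq0$, that $b|\Delta_{j-1}|\lesssim\mu b^2|V_{ji}|+\tau$, and that

$$V_{j+1,i'}\doteq V'_{j+1,i'}\doteq b\Delta_j\qquad(i'=1,2).\tag{5.9}$$

By these relations and (5.8), all other squared rotations on $K^1,K^2$ are $O(t/\gamma)$. The same bound holds for all squared rotations of $u^+$ on $A_n$. This follows from (5.8) and (H2), because $q'/\mu$ controls the square of every entry except $V_{ji},V'_{ji}$. Thus $\varrho_{n+1}=O(\tau^{-1/2})$. Together with $W'\lesssim t$, this proves (H2), with the bound $\tau^{1/4}$. Since $b^2=\tau^{-15}$, Proposition 3.1 now applies to $A_{n+1}$ as well.

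Testing with a common rotation of $K^1$ and $K^2$ in the field $Y_j$ gives

$$\alpha_1\Delta_j(K^1)+\alpha_2\Delta_j(K^2)\doteq0.\tag{5.10}$$

Let $\lambda_X,\lambda_Y$ be the drops of $u^+$ on the links $X_j,Y_j$. By (5.8), $|\lambda_X|\lesssim t$ and $|\lambda_Y|\lesssim\sqrt\tau\,t$.

For a lower bound on $|\lambda_X|$, test the equation with the map $Z$ of the link $X_j$. By (5.8), the contribution of $K^1$ has modulus $\beta\alpha_1(p_1^*-p_4^*)+O(\sqrt t)\ge c$. Cauchy–Schwarz, Proposition 3.1(iii) and Lemma 2.3(i) then give

$$c\le C\big(\delta^2+\lambda_X^2/t\big)^{1/2}\,t^{-1/2}.$$

So $|\lambda_X|\approx t$, and consequently $|\Delta_j(K^1)-\Delta_j(K^2)|=|\lambda_Y-\lambda_X|\approx t$.

Define the new source strength by $Q'=\mu b\,\alpha_1|\Delta_j(K^1)|$. Relations (5.9) and (5.10) give (H1), and they show that $Q'\approx\delta^{3/2}t/\tau$. In the original units,

$$\frac{s_{n+2}}{\delta s_{n+1}}\approx\Big(\frac{t_{n+1}}\tau\Big)^{2/3},\qquad\frac{t_{n+2}}\tau=\frac{L_{n+1}}{M\tau s_{n+2}}\approx\Big(\frac{t_{n+1}}\tau\Big)^{1/3}.$$

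The implicit constants do not depend on $\Lambda$. For $\Lambda$ large, both ratios therefore lie in $[1/\Lambda,\Lambda]$. This completes the proof of Proposition 5.1. ∎

## 6. Proof of Theorem 1.1

It remains to prove (H$_0$) and pass to the limit.

**The initial source.** Let $A_0$ be any chain consisting of generation $0$ alone. Let $v_0$ be a sum of cut-off rigid motions with
$$V_{1i}=V'_{1i}=\pm\frac{\delta^{3/2}}{\mu|K|}$$
on its two members, the sign being $+$ on $K_0^1$, and with all other fields zero.

In the scalar product of $v_0$ with a test map, the integral over $A_0$ is the vector part of $f_0$ with $\phi^i$ replaced by $\mathbf 1_{K_0^i}/|K_0^i|$. By (2.3), this replacement changes the functional by at most $C_\tau S^{-1/2}$ in the dual norm. Also $\mathsf e(v_0)\lesssim\tau^{-13}/M$. Hence

$$\|u_{A_0}-v_0\|_{A_0}\le\tau^{400},\qquad\|u_{A_0}\|_{A_0}^2\lesssim\delta/\gamma.$$

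Take $Q=\delta^{3/2}$, so that $s_1=\delta$ and $t_1=(1+o(1))\tau$. Then (H1) holds, $\varrho_0\le1$, and (H3) follows from Lemma 2.3(ii).

**The first two islands.** By the scalar analogue of (2.1), the scalar compliance of any design $U$ equals
$$\tau^{-1}\int_\Omega|\nabla z_0|^2-\int_U|\nabla z_0|^2+O(\tau).$$
The vector compliance is nonnegative, and it is $o(1)$ for the design $B_{1/2}(x^1)\cup B_{1/2}(x^2)$. Put $m_*=\pi-\int_{B_{1/2}}|\nabla z_*|^2$. Minimality gives

$$\operatorname{Per}(A)-\int_A|\nabla z_0|^2\le2m_*+o(1).$$

So $\operatorname{Per}(A)\le C$, and no island meets both discs $B_1(x^i)$. On the other hand, the divergence theorem shows that every bounded set $U$ satisfies

$$\operatorname{Per}(U)-\int_U|\nabla z_*|^2\ge m_*+\int_{U\triangle B_{1/2}}\big|\operatorname{div}\Upsilon-|\nabla z_*|^2\big|.$$

It follows that the union of the islands meeting $B_1(x^i)$ differs from $B_{1/2}(x^i)$ by a set of area $o(1)$, and has perimeter $\pi+o(1)$. All other islands have total perimeter $o(1)$.

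As at the end of Section 5.2, a single island near $x^i$ carries all but $o(1)$ of this perimeter. By convexity it is within Hausdorff distance $o(1)$ of $B_{1/2}(x^i)$. These two islands form a chain $A_0$ with $\operatorname{Per}(A\setminus A_0)=o(1)$. This proves (H$_0$).

**Conclusion.** By Proposition 5.1, (H$_n$) holds for all $n$. Since $\operatorname{Per}(A\setminus A_n)\to0$, we have
$$A=\bigcup_{n\ge0}\big(K_n^1\cup K_n^2\big).$$
By (C1) and (C2), these sets have disjoint closures and converge to a point $x_*\in\Omega$. This point is at distance comparable to $\tau\delta M$ from $x^1$ and $x^2$, so it lies outside $\operatorname{supp}f_0$. Every neighbourhood of $x_*$ contains infinitely many closed components of $\partial A$.

By (5.8), the mean of $P_{n1}(u_n)$ over $K_n^1$ has modulus at least $cs_n^{-1/2}$ for $n\ge1$. By (H3), all later increments together change it by $o(1)s_n^{-1/2}$. Since $u_n\to u_A$ in $H^1$, the integrals $\int_{K_n^1}|\nabla w_A|^4$ are bounded below uniformly in $n$. Hence $\nabla w_A\notin L^4$ near $x_*$. ∎

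*Proof of Corollary 1.2.* Take $f=f_0$, and take a disc $B\subset\Omega$ about $x_*$ on which $f$ vanishes. The compliance of a design $A$ is the minimum of $\int\sigma_A^{-1}\Sigma\cdot\Sigma$ over the stresses with $-\operatorname{div}\Sigma=f$. In $B$, the optimal stress is a rotated gradient $\nabla^\perp v$. Put
$$F(\nabla v)=\sigma_1^{-1}\nabla^\perp v\cdot\nabla^\perp v,\qquad G(\nabla v)=(\sigma_2^{-1}-\sigma_1^{-1})\nabla^\perp v\cdot\nabla^\perp v,\qquad U=B\setminus A.$$
Both forms are positive definite. Every compactly supported perturbation of $(v,U)$ gives an admissible stress and design for (P). So $(v,U)$ is a minimizer, and its interface is singular at $x_*$. ∎

## 7. Glossary of constants

| Constant | Fixed in | Role |
|---|---|---|
| $\theta$ | Lemma 2.1 | roundness of the islands |
| $\beta$ | Sections 5.2–5.3 | reward for aligning a pair |
| $c_1$ | after (5.7) | minimal relative overlap of a link |
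| $\Lambda$ | Section 5.4 | range of $t_n/\tau$ and $s_n/(\delta s_{n-1})$ |
| $\tau$ | after $\Lambda$ | relative resistance of a link |
| $\delta$ | Section 2 | ratio between generations |
| $\gamma,\mu,b$ | Section 2 | coupling between generations |
| $M,\varepsilon$ | Section 2 | softness and anisotropy of $\sigma_2$ |
| $S$ | after $\tau$ | stiffness of $\sigma_1$; $1/S$ is the radius of the set of loads |
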